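# On the exact statistical error of over-parameterized matrix sensing without early stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Factorized Gradient Descent (FGD) for recovering a positive semidefinite matrix $X^*\in\mathbb R^{d\times d}$ of rank $r$ from $n$ noisy Gaussian measurements, when the factor $F\in\mathbb R^{d\times k}$ has many more entries than there are measurements. Existing guarantees in this regime require early stopping. We determine what happens when FGD is never stopped. If $r^2d\ll n\ll kd$, then from a random initialization of small scale $\alpha$ the iterates converge to a point that fits the noisy data exactly, and

$$\|F_\infty F_\infty^\top-X^*\|_F^2=(1+o(1))\,\sigma^2\Big(\frac{rd}{n}+\frac{n}{2kd}+\frac{\sqrt\pi}{8}\,\frac{n}{d^2}\log^{3/2}\frac{\sigma\sqrt{n/d}}{k\alpha^2}\Big),$$

where $\sigma^2$ is the noise variance. We also identify the limit matrix. The first term is the error of least squares with known rank, and the second is a lower bound for every interpolant of rank $k$. Thus the error decreases with $k$, and over a polynomial range of sample sizes neither the unknown rank nor the interpolation of noise has any cost to leading order.

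## 1 Introduction

In low rank matrix sensing we observe $\langle A_i,X^*\rangle+\epsilon_i$ for $i=1,\dots,n$. The target $X^*\succeq0$ has rank $r$ and nonzero eigenvalues $\sigma_1\ge\dots\ge\sigma_r$. We take independent $\epsilon_i\sim N(0,\sigma^2)$ with $\sigma>0$, and $A_i=(G_i+G_i^\top)/2$ with independent standard Gaussian matrices $G_i$. Write

$$\mathcal A(Z)=n^{-1/2}(\langle A_i,Z\rangle)_{i\le n},\qquad \xi=n^{-1/2}(\epsilon_i)_{i\le n},\qquad y=\mathcal A(X^*)+\xi .$$

Since $r$ is usually unknown, one chooses a large $k\le d$ and minimizes $\mathcal L(F)=\frac14\|y-\mathcal A(FF^\top)\|^2$ over $F\in\mathbb R^{d\times k}$. The FGD iteration is

$$F_{t+1}=(I+\eta M_t)F_t,\qquad M_t=\mathcal A^*(z_t),\qquad z_t=y-\mathcal A(X_t),\qquad X_t=F_tF_t^\top. \tag{1}$$

Zhuo, Kwon, Ho and Caramanis [1] asked what statistical error this method achieves when it is run indefinitely. For $n=\tilde\Omega(kd)$ they proved the bound $\tilde O(\sigma^2kd/n)$. Their bound grows with $k$ and says nothing once $kd$ exceeds $n$. Beyond that point the model can fit the noise, and the known guarantees hold only up to a stopping time [2, 3, 4]. This leaves the following question.

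*If the model has far more parameters than samples and FGD is never stopped, which of the many interpolants does it select, and what is its error?*

**Contribution.** We answer this question, with exact constants, for all $n$ between $r^2d$ and $kd$ up to logarithmic margins. The limit is approximately the rank-$r$ least squares estimator plus an explicit matrix exponential built from that estimator's residual. Its error is given by the formula in the abstract. Convergence is linear after $\tilde O(\sqrt{n/d}/(\eta\sigma))$ iterations.

### 1.1 Related Work

**Works related to FGD.** Li, Ma and Zhang [2] and Stöger and Soltanolkotabi [3] show that FGD from a small initialization approaches $X^*$ given $\tilde O(r^2d)$ noiseless samples. Ding et al. [4] treat noise and obtain error $O(\sigma^2rd/n)$, for bounded condition number, at an iterate chosen by validation. Stöger and Zhu [5] obtain sample complexity linear in $r$ when $k=r$. Xiong, Ding and Du [6] prove lower bounds on the convergence rate when $k>r$. None of these works describes the limit for noisy data with $n\ll kd$.

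**Works related to interpolation.** Interpolation can be harmless in linear regression [7]. For matrix sensing, the interpolant of minimum nuclear norm has error at most of the order of the noise [8], and is consistent under further conditions [9]. Defilippis et al. [10] predict, by a heuristic extension of state evolution, that its overfitting error has order $(n/d^2)^{2/5}$. Gunasekar et al. [11] conjectured that gradient flow selects this interpolant as $\alpha\to0$, but this fails in general [12]. Martin, Biroli and Bach [13] study gradient flow through dynamical mean-field equations in the different regime $n\asymp d^2$, $r\asymp k\asymp d$.

**Techniques.** Our analysis of the early iterations follows the spectral phase and the signal–noise decomposition of [2, 3]. The final convergence step is a standard path length argument, as in [14]. The new part concerns the long period in which the noise is fitted. There we use a log-determinant potential, which plays the role that the Bregman divergence plays for mirror descent [15].

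### 1.2 Motivating Calculation

The following heuristic explains the formula. FGD first reaches the rank-$r$ least squares solution, while the other directions of $F_t$ remain tiny. The residual then keeps an almost constant direction $u$. The small directions therefore follow a power method, $Y(s)=e^{sW}F_0$, where $W=\mathcal A^*(u)$ is a Wigner matrix with spectral edge $\sqrt{2d/n}$.

The noise is absorbed when $\langle W,YY^\top\rangle\approx\sigma$, that is, when $\operatorname{tr}YY^\top\approx\sigma\sqrt{n/(2d)}$. This trace is large, but it is spread over many directions, so $\|YY^\top\|_F$ is small. The number of directions is limited by $k$ and by the number of eigenvalues of $W$ near the edge. These two limits produce the second and third terms.

The difficulty is that the residual depends on the sensing matrices. A small change in its direction could create outlying eigenvalues of $M_t$, which the dynamics would amplify exponentially.

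### 1.3 Organization

Section 2 states the results. Section 3 derives them from a sequence of lemmas, which are proved in the appendices. Section 4 discusses limitations.

### 1.4 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The map $\mathcal A$ sees only the symmetric part of its argument. The letters $c,C$ denote positive universal constants. Set

$$\lambda=\max\{\sigma_1,\sigma\},\qquad\kappa=\lambda/\sigma_r,\qquad L=\log(\lambda/\alpha^2).$$

In the proofs, $a\lesssim b$ means $a\le L^Cb$, and $\tilde O(b)$ denotes a scalar, vector or matrix of Frobenius norm $\lesssim b$.

## 2 Main Result

**Assumption 1.** The initialization is $F_0=\alpha G/\sqrt d$, where $G\in\mathbb R^{d\times k}$ is standard Gaussian and independent of the data. For a sufficiently large universal constant $C_0$, we have $d\ge\max\{k,C_0\}$ and

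$$\alpha^2\le\frac{\sigma^2}{\lambda}\,d^{-40\kappa},\qquad\max\Big\{\frac{r^2d}{n},\ \frac{n}{kd},\ \eta\lambda\Big\}\le L^{-C_0}.$$

If $\kappa$ and $\lambda/\sigma$ are bounded and $\alpha^2/\lambda$ is polynomially small, then $L\asymp\log d$.

Let $\hat X$ minimize $\|y-\mathcal A(X)\|$ over $X\succeq0$ of rank at most $r$. Put

$$\hat z=y-\mathcal A(\hat X),\qquad\hat u=\hat z/\|\hat z\|,\qquad\hat W=\mathcal A^*(\hat u).$$

Let $\varphi(b)=\frac2\pi\int_{-1}^1e^{bx}\sqrt{1-x^2}\,dx$. Define $\beta$ by $k\alpha^2\varphi'(\beta)=\sigma\sqrt{n/(2d)}$, and let $s_*=\beta\sqrt{n/(8d)}$. Finally, set

$$\mathsf R=\sigma^2\Big(\frac{rd}{n}+\frac{n}{2kd}+\frac{\sqrt\pi}{8}\,\frac{n\,\ell^{3/2}}{d^2}\Big),\qquad\ell=\log\frac{\sigma\sqrt{n/d}}{k\alpha^2}.$$

**Theorem 1 (Main result).** *Under Assumption 1, the following holds with probability at least $1-d^{-10}$.*

*(a) The iterates converge to a matrix $F_\infty$ with $\mathcal L(F_\infty)=0$. For $t\ge t_\star=CL\sqrt{n/d}/(\eta\sigma)$,*

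$$\|F_t-F_\infty\|_F^2\le\sigma\sqrt{n/d}\,\big(1-c\eta\sigma\sqrt{d/n}\big)^{t-t_\star}.$$

*Moreover, $\|X_t-X^*\|_F^2\le L^C\,\mathsf R$ for every $t\ge CL/(\eta\sigma_r)$.*

*(b) The limit $X_\infty=F_\infty F_\infty^\top$ satisfies*

$$\big\|X_\infty-\hat X-e^{s_*\hat W}F_0F_0^\top e^{s_*\hat W}\big\|_F\le\frac{C\kappa}{\sqrt L}\sqrt{\mathsf R}.$$

*(c) Its error satisfies*

$$\Big|\,\|X_\infty-X^*\|_F-\sqrt{\mathsf R}\,\Big|\le\frac{C\kappa}{\sqrt L}\sqrt{\mathsf R}.$$

The squared error is therefore $(1+o(1))\mathsf R$ whenever $\kappa^2=o(L)$. This holds automatically if $\kappa$ is bounded and $d\to\infty$.

**Proposition 1 (Other interpolants).** *With the same probability, every symmetric $X$ of rank at most $j$ with $\mathcal A(X)=y$ satisfies*

$$\|X-X^*\|_F^2\ge(1-C/L)\,\frac{\sigma^2n}{2jd}.$$

*The positive semidefinite interpolant of minimum nuclear norm has squared error at least $\sigma^2\sqrt n/(3d)$.*

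We make four remarks, taking $\kappa$ bounded.

*(1) Interpolation can be free.* If $n^2\ll rd^2\min\{k,\,d/\ell^{3/2}\}$, the squared error is $(1+o(1))\sigma^2rd/n$. This equals the error of $\hat X$, which knows the rank, and has the minimax order [16]. For $k=d$, the range extends to $n\approx\sqrt r\,d^{3/2}$ up to logarithms.

*(2) Extra rank helps.* The bound of [1] increases with $k$, whereas $\mathsf R$ decreases with $k$. When the second term dominates, Proposition 1 shows that no interpolant of rank $k$ does better than FGD, even in the constant.

*(3) A smaller initialization hurts.* The third term increases as $\alpha$ decreases, and it dominates the second when $k\asymp d$. A longer power iteration concentrates the fitted noise on fewer directions.

*(4) FGD outperforms nuclear norm interpolation.* Take $r=1$, $k=d$, $n=d^{3/2}$ and $L\asymp\log d$. FGD has squared error $\tilde O(\sigma^2d^{-1/2})$, while the minimum nuclear norm interpolant has squared error at least $\sigma^2d^{-1/4}/3$.

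## 3 Proof of the main result

Rescale so that $\lambda=1$, and put

$$\rho=\sqrt{d/n},\qquad\nu=\sigma\rho,\qquad\theta=\sqrt{\frac{rd}n+\frac n{kd}},\qquad\omega=\max\{r\rho,\theta,\eta\}.$$

Then $\kappa\le L$, $\omega\le2L^{-C_0/2}$, $\theta^2\sigma^2\le2\mathsf R$, and

$$\nu\le\sqrt r\rho\le\theta\le\omega,\qquad d^{-1/2}\le k^{-1/2}\le\theta\rho. \tag{2}$$

The constant $C_0$ is chosen last. Hence $L$ exceeds any given constant, and $\tilde O(\omega^c)$ is smaller than any given negative power of $L$. We write $a\approx a'$ for $a=(1+\tilde O(\omega))a'$, and $\|F\|_\rho=\|F\|+\rho\|F\|_F$.

For $b\ge0$ we have $0\le\varphi'(b)\le\varphi(b)\le e^b$ and $\varphi(b)\asymp(1+b)^{-3/2}e^b$. By Laplace's method, as $b\to\infty$, each of $\varphi,\varphi',\varphi''$ equals

$$\sqrt{2/\pi}\;b^{-3/2}e^b\,(1+O(1/b)). \tag{3}$$

### 3.1 The good event

Lemmas 1 and 2 hold together with probability at least $1-d^{-10}$. The analysis of FGD is deterministic on this event.

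**Lemma 1 (Isometry).** *For all symmetric $Z$, all $E,F$ of equal size with $d$ rows, and all $v\in\mathbb R^n$,*

$$\|\mathcal A(Z)\|\le C(\|Z\|_F+\rho\|Z\|_*),\qquad\|Z\|_F\le C(\|\mathcal A(Z)\|+\rho\|Z\|_*), \tag{4}$$

$$\|\mathcal A(EF^\top)\|\le C\|E\|_F\|F\|_\rho,\qquad\|\mathcal A^*(v)F\|_F\le C\|v\|\|F\|_\rho,\qquad\|\mathcal A^*(v)\|\le C\|v\|. \tag{5}$$

*If $\operatorname{rank}Z\le4r$, then*

$$\|\mathcal A(Z)\|\approx\|Z\|_F,\qquad\|\mathcal A^*\mathcal A(Z)-Z\|\le C\sqrt r\rho\|Z\|_F. \tag{6}$$

Let $\Pi_*$ project onto $\ker X^*$, and let $\mathcal T_*=\{Z=Z^\top:\Pi_*Z\Pi_*=0\}$ be the tangent space at $X^*$. Let $Q_*$ be the orthogonal projection of $\mathbb R^n$ onto $\mathcal A(\mathcal T_*)$. Define

$$u=\frac{(I-Q_*)\xi}{\|(I-Q_*)\xi\|},\qquad W=\mathcal A^*(u)=\Pi_*W\Pi_*,\qquad\mathcal B(Z)=(I-uu^\top)\mathcal A(\Pi_*Z\Pi_*),$$

$$Y(s)=e^{sW}\Pi_*F_0,\qquad\bar\tau(s)=\alpha e^{\sqrt2\rho s},\qquad\mathcal K(s,s')=\tfrac1n\operatorname{tr}(\Pi_*e^{(s-s')W})\,\langle Y(s'),Y(s)\rangle .$$

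**Lemma 2 (The noise curve).** *The following holds for all $s,s'\in[0,2L/\rho]$, with $Y=Y(s)$ and $b=2\sqrt2\rho s$.*

*(a) $\|(I-Q_*)\xi\|\approx\sigma$, $\|Q_*\xi\|\approx\sqrt r\nu$, $\|W\|\le(\sqrt2+1/L)\rho$ and $\|F_0\|\le3\alpha$. If $U_0$ holds the top $r$ eigenvectors of $\mathcal A^*(y)$, then $\sigma_{\min}(U_0^\top F_0)\ge\alpha/\sqrt d$.*

*(b) $\operatorname{tr}(\Pi_*e^{2sW})\approx d\varphi(b)$ and $\|Y\|_F^2\approx k\alpha^2\varphi(b)$. Also,*

$$\langle W,YY^\top\rangle=\sqrt2\rho k\alpha^2\big(\varphi'(b)+\tilde O(\omega)\varphi(b)\big),\qquad\|YY^\top\|_F^2\approx k^2\alpha^4\Big(\frac{\varphi(b)^2}k+\frac{\varphi(2b)}d\Big).$$

*(c) $\|\mathcal B(YY^\top)\|+\rho^{-1}\|\mathcal B(WYY^\top)\|\le C\sqrt k\,\bar\tau(s)^2$.*

*(d) For every $v\perp u$,*

$$\big\|2\mathcal B\big(e^{(s-s')W}\mathcal B^*(v)Y(s')Y^\top\big)-\mathcal K(s,s')v\big\|\le C\rho\sqrt k\,\bar\tau(s)\bar\tau(s')e^{\sqrt2\rho|s-s'|}\|v\|.$$

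*(e) There is a subspace $\mathcal S_0\subset u^\perp$, not depending on $s$, such that $\|\mathcal A^*(v)\|\le C\rho\|v\|$ for $v\in\mathcal S_0$ and $\operatorname{dist}(\mathcal B(YY^\top),\mathcal S_0)\le C\sqrt{\theta k}\,\bar\tau(s)^2$.*

**Lemma 3 (Least squares).** *We have $\hat X=UDU^\top$, where $U$ has $r$ orthonormal columns, $(0.9/\kappa)I\preceq D\preceq1.1I$, and $\hat WU=0$. For some $Z_*\in\mathcal T_*$ with $\|Z_*\|_F\approx\sqrt r\nu$,*

$$\hat X-X^*=Z_*+\tilde O(\omega\nu),\qquad\|\hat z\|\approx\sigma,\qquad\|\hat u-u\|+\|\hat W-W\|\lesssim\omega\rho .$$

Define $\Pi,\mathcal T,Q$ for $\hat X$ as $\Pi_*,\mathcal T_*,Q_*$ were defined for $X^*$. By (6) and duality,

$$\|Qv\|\le C\|\mathcal A^*(v)U\|_F\quad\text{for all }v. \tag{7}$$

As in [1], but relative to $\hat X$, we decompose $F_t=US_t+T_t$ with $T_t=\Pi F_t$. We also put $\mathcal E_t=\|X_t-\hat X\|_F$.

### 3.2 Learning the signal

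**Lemma 4.** *There is $t_1\le C\kappa L/\eta$ such that, with $\bar z=\eta\sum_{t<t_1}z_t$:*

*(a) $\|X_{t_1}-\hat X\|_*\le d^3\alpha^2$ and $\|T_{t_1}\|\le11\alpha$.*

*(b) $\|\bar z\|\le C\kappa L\sqrt r$ and $\operatorname{dist}(\bar z,\ \mathbb R\hat u+\mathcal A(\mathcal T))\lesssim\omega\sqrt r$.*

*(c) $T_{t_1}=Y(0)+\Pi_*\mathcal A^*(\bar z)Y(0)+\tilde O(\theta^2\sqrt k\,\alpha)$.*

### 3.3 Fitting the noise

Call a subspace $\mathcal S\ni\hat u$ *flat* if $\mathcal A^*(v)U=0$ and $\|\mathcal A^*(v)\|\le C\rho\|v\|$ for all $v\in\mathcal S$. The first condition says that $\mathcal S\perp\mathcal A(\mathcal T)$. The line $\mathbb R\hat u$ is flat. Let $P_{\mathcal S}$ and $P_{\mathcal S}^\perp$ project onto $\mathcal S$ and its orthogonal complement.

For symmetric $\Delta$ we have $\|P_{\mathcal S}\mathcal A(\Delta)\|\le C\rho\|\Pi\Delta\Pi\|_*$ and $\|\Delta\|_*\le\|\Pi\Delta\Pi\|_*+\sqrt{2r}\|\Delta\|_F$. Hence (4) gives

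$$\|\Delta\|_F+\rho\|\Delta\|_*\le C\big(\|P_{\mathcal S}^\perp\mathcal A(\Delta)\|+\rho\|\Pi\Delta\Pi\|_*\big). \tag{8}$$

We compare $T_t$ with a reference sequence driven only by the flat part of the residual. The discrepancy $H$ is measured by

$$\Psi_\tau(H)=\tfrac12\|H\|_F^2+\tfrac{\tau^2}2\psi_\tau(H),\qquad\psi_\tau(H)=\log\det(I+H^\top H/\tau^2).$$

Note that $\frac12\|H\|_F^2\le\Psi_\tau(H)\le\|H\|_F^2$. With $R=(I+H^\top H/\tau^2)^{-1}$, concavity of $\log\det$ gives

$$\psi_\tau(H+E)\le\psi_\tau(H)+\tau^{-2}\big(2\langle HR,E\rangle+\|ER^{1/2}\|_F^2\big). \tag{9}$$

The gradient $H(I+R)$ of $\Psi_\tau$ is about $2H$ on small singular directions and about $H$ on large ones. These are the coefficients in $2H\bar T^\top+HH^\top$, the change in $\bar T\bar T^\top$ caused by $H$. For this reason the next lemma needs no separate bound on $\|H\|$, so it tolerates outlying singular values. A subscript $+$ denotes the next iterate.

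**Lemma 5 (Comparison per iteration).** *Suppose $\mathcal E\le1$, $\rho\|F\|_F\le1$ and $\|z\|\le2\sigma$. Let $\mathcal S$ be flat, $N=\mathcal A^*(P_{\mathcal S}z)$ and $w=P_{\mathcal S}^\perp z$. Let $\bar T$ and $\bar T_+=(I+\eta N)\bar T-\eta Z$ have columns in the range of $\Pi$, and set $H=T-\bar T$. Assume*

$$\|\bar T\|\le\tau,\qquad\tau_+\ge(1+\eta\|N\|)\tau,\qquad(\tau+\rho\|H\|_F)^2\le\nu/L .$$

*Then*

$$\begin{aligned}\frac{\tau^2}{\tau_+^2}\Psi_{\tau_+}(H_+)\le{}&\Psi_\tau(H)-\frac\eta2\|w\|^2+\eta|\langle w,\mathcal A(\bar T\bar T^\top)\rangle|\\&+C\eta\Big(\frac\nu L\|H\|_F^2+\frac L\nu\|Z\|_F^2+\|MU\|_F(\mathcal E+\sqrt r\tau)\Big).\end{aligned}$$

We apply this lemma twice. Let $\mu=(\sqrt2+2/L)\rho$, which bounds $\|W\|$ and $\|\hat W\|$. For $t\ge t_1$, with sums over $t_1\le j<t$, define

$$\gamma_t=\langle z_t,\hat u\rangle,\quad s_t=\eta\sum_j\gamma_j,\quad Y_t=Y(s_t),\quad\tau_t=11\alpha\exp\Big(\mu\eta\sum_j|\gamma_j|\Big),\quad m_t=k\tau_t^2 .$$

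Let $t_2$ be the first $t\ge t_1$ with $\|z_t\|\le\theta^2\sigma$. The first application uses $\mathcal S=\mathbb R\hat u$.

**Lemma 6 (First-order tracking).** *We have $\eta(t_2-t_1)\le CL/\nu$, and the following holds.*

*(a) For $t_1\le t\le t_2$: $\ 0\le s_t\le L/\rho$, $\ \|z_t\|\le2\sigma$, $\ \rho m_t\lesssim\sigma$, and*

$$\|T_t-Y_t\|_F\lesssim\theta\sqrt{m_t},\qquad\|z_t-\gamma_t\hat u\|+\mathcal E_t\lesssim\theta\sqrt{\nu m_t}\lesssim\theta\sigma .$$

*(b) $\eta\sum_{t_1\le t<t_2}\|M_tU\|_F\sqrt{\rho/m_t}\lesssim\theta^{3/2}$.*

*(c) With $b=2\sqrt2\rho s_{t_2}$, we have $\sqrt2\rho k\alpha^2\varphi'(b)=(1+\tilde O(\sqrt\omega))\sigma$.*

*(d) The iterates converge. For $t\ge t_2$ we have $\mathcal E_t\lesssim\theta\sigma$, $\ \|z_{t+1}\|\le(1-c\eta\nu)\|z_t\|$ and $\|F_t-F_\infty\|_F\le C\|z_t\|/\sqrt\nu$.*

This determines the error up to logarithms. The second application uses a larger flat subspace that contains, apart from one explicit term, the first-order correction to the residual.

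**Lemma 7 (Second-order tracking).**

$$\|X_\infty-\hat X-Y_{t_2}Y_{t_2}^\top\|_F\le C\,\mathcal K(s_{t_2},0)\,\|\bar z\|+\tilde O(\omega^{1/4}\theta\sigma).$$

### 3.4 Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* Part (a) follows from Lemmas 3, 4 and 6.

Let $s=s_{t_2}$, $b=2\sqrt2\rho s$ and $Y=Y(s)$. Assumption 1 gives $L/2\le\ell\le L$. By Lemma 6(c) and (3), we have $|b-\beta|\lesssim\sqrt\omega$ and $b=\ell+O(\log L)$. Also $k\alpha^2\varphi(b)=(1+O(1/L))\,\sigma/(\sqrt2\rho)$.

Since $\langle Y(0),Y\rangle=\|Y(s/2)\|_F^2$, Lemma 2(b) gives

$$\mathcal K(s,0)\approx\rho^2k\alpha^2\varphi(b/2)^2\le Cb^{-3/2}\rho^2k\alpha^2\varphi(b)\le CL^{-3/2}\nu .$$

Lemmas 4(b) and 7 now yield

$$\|X_\infty-\hat X-YY^\top\|_F\le C\kappa L^{-1/2}\sqrt r\nu+\tilde O(\omega^{1/4}\theta\sigma)\le C\kappa\sqrt{\mathsf R/L}. \tag{10}$$

Let $Y'=e^{s_*\hat W}F_0$ and $\tau=\tau_{t_2}$. We have $\|s_*\hat W-sW\|\lesssim\sqrt\omega$, and $I-\Pi_*$ has rank $r$. Thus $\|Y'\|\le C\tau$ and $\|Y'-Y\|_F\lesssim\sqrt{\omega k}\,\tau$. It follows that

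$$\|Y'Y'^\top-YY^\top\|_F\lesssim\sqrt{\omega k}\,\tau^2\lesssim\sqrt\omega\,\theta\sigma ,$$

which proves (b).

For (c), the matrices $Z_*$ and $YY^\top$ are orthogonal, and $\|Z_*\|_F^2\approx\sigma^2rd/n$. By (3), $\varphi(2b)/\varphi(b)^2=(1+O(1/b))\frac{\sqrt\pi}4b^{3/2}$. Lemma 2(b) therefore gives

$$\|YY^\top\|_F^2=\Big(1+O\Big(\frac{\log L}L\Big)\Big)\frac{\sigma^2n}{2d}\Big(\frac1k+\frac{\sqrt\pi}4\frac{\ell^{3/2}}d\Big).$$

Combining this with (10) and Lemma 3 proves (c). ∎

*Proof of Proposition 1.* If $\mathcal A(X)=y$, then

$$\|(I-Q_*)\xi\|=\langle u,\mathcal A(X-X^*)\rangle=\langle W,\Pi_*X\Pi_*\rangle\le\sqrt j\,\|W\|\,\|X-X^*\|_F .$$

Lemma 2(a) gives the first claim.

For the second, we first show that the minimizer is almost surely unique. For fixed feasible $(\mathcal A,y)$, the function $\Omega\mapsto\min\{\langle\Omega,X\rangle:X\succeq0,\ \mathcal A(X)=y\}$ is concave on $\Omega\succ0$, and every minimizer is a supergradient. So the minimizer is unique for almost every $\Omega$. By Fubini's theorem, some $\Omega$ gives uniqueness for almost every feasible $(\mathcal A,y)$. The substitution $X\mapsto\Omega^{1/2}X\Omega^{1/2}$ transfers this to $\Omega=I$, and $(\mathcal A,y)$ has a density.

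A unique minimizer is an extreme point of the feasible set, so its rank $j$ satisfies $j(j+1)/2\le n$ [17]. Now apply the first claim with $j\le\sqrt{2n}$. ∎

## 4 Discussion

We have identified the limit of FGD and its error when the parameters far outnumber the samples. Two questions remain.

**What happens at the ends of the range?** The theorem excludes a logarithmic window around $kd=n$, where the bound of [1] and our formula both approach the order $\sigma^2$. It also excludes $\alpha\to0$ at fixed dimension, where the power iteration would concentrate on a few eigenvectors.

**Which assumptions can be relaxed?** The proof uses Gaussian sensing matrices. Like [3, 4], it needs $n\gg r^2d$ and an initialization exponentially small in $\kappa$. We have not optimized $C_0$, and the relative error $\kappa/\sqrt L$ decays slowly, so the formula should be read as an asymptotic statement.

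## Appendix A. Proof for the signal phase (Lemma 4)

In this appendix, $O(\cdot)$ refers to the spectral norm. Put

$$P=SS^\top,\qquad K=TS^\top P^{-1},\qquad B=T-KS,\qquad\Lambda=\Pi-KU^\top .$$

Then $F=(U+K)S+B$, $BS^\top=0$, $\Lambda(U+K)=0$ and $\Lambda F=B$. Write $p=\|P-D\|$, $q=\|K\|$ and $a=\lambda_{\min}(P)$.

**Spectral phase.** By (6), $\mathcal A^*(y)=\hat X+O(\omega)$. Its top $r$ eigenvalues therefore lie in $[0.8/\kappa,1.2]$ and the others are $O(\omega)$. The Davis–Kahan theorem gives $\|\Pi U_0\|\le C\kappa\omega$.

Let $t_0=\lceil4\kappa\log d/\eta\rceil$. Since $\|M_t-\mathcal A^*(y)\|\le Ck\|F_t\|^2$, induction gives $\|F_t\|\le3\alpha e^{2\eta t}$ for $t\le t_0$. Summing the errors,

$$\|F_{t_0}-(I+\eta\mathcal A^*(y))^{t_0}F_0\|\le Ck\alpha^3e^{6\eta t_0}\le\alpha .$$

Thus $F_{t_0}=U_0R_0+E_0$ with $\sigma_{\min}(R_0)\ge\alpha d^{5/2}$ and $\|E_0\|\le5\alpha$. For $K_0=\Pi U_0(U^\top U_0)^{-1}$, the matrix $T-K_0S=(\Pi-K_0U^\top)E_0$ has norm at most $6\alpha$. Hence at time $t_0$,

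$$p\le1.1,\qquad q\lesssim\omega,\qquad\|B\|\le6\alpha,\qquad a\ge d^4\alpha^2 .$$

**One iteration.** Suppose that

$$p\le2,\qquad q\le\sqrt\omega,\qquad\|B\|\le10\alpha,\qquad a\ge d^4\alpha^2. \tag{11}$$

Let $\varepsilon=\omega(p+q)+q^2+k\alpha^2$, so that $\varepsilon\le C\omega$. By Lemma 1,

$$M=\hat X-(U+K)P(U+K)^\top+\|\hat z\|\hat W+O(\varepsilon).$$

For $J=(I+\eta M)(U+K)$ and $J_1=U^\top J$, this gives

$$J_1=I+\eta(D-P)+O(\eta\varepsilon),\qquad\Lambda J=-\eta KD+O(\eta\varepsilon).$$

Since $S_+=J_1S+\eta U^\top MB$, we have $P_+=J_1PJ_1^\top+\eta^2U^\top MBB^\top MU$. Using $\eta\le\omega$,

$$D-P_+=(I-\eta P)(D-P)(I-\eta P)+O(\eta\varepsilon).$$

Also $J_1^\top J_1\succeq(1+1.6\eta/\kappa)I-2\eta P$, and $J_1PJ_1^\top$ has the same spectrum as $P^{1/2}J_1^\top J_1P^{1/2}$. Therefore

$$p_+\le(1-\eta a)p+C\eta\varepsilon,\qquad a_+\ge a\big(1+2\eta(0.8/\kappa-a)\big). \tag{12}$$

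Next, $K_+-K=\Lambda F_+S_+^\top P_+^{-1}$. Here $\Lambda F_+=\Lambda JJ_1^{-1}S_++O(1)B$ and $BS_+^\top=\eta BB^\top\Pi MU$. Since $\|\Pi MU\|\le C(q+\varepsilon)$ and $\|B\|^2/a_+\le\omega$, we obtain $K_+=K(I-\eta D)+O(\eta\varepsilon)$.

Finally, $\|B_+\|$ is the largest norm of $f=F_+x$ over unit vectors $x\in\ker S_+$. For such $x$ we have $f=\Pi f$ and

$$Bx=\Lambda(I+\eta M)^{-1}f=f-\eta\Lambda(I+\eta M)^{-1}M\Pi f,$$

where $\|M\Pi\|\le C\sqrt\omega$. We conclude that

$$q_+\le(1-0.9\eta/\kappa)q+C\eta\varepsilon,\qquad\|B_+\|\le(1+C\eta\sqrt\omega)\|B\|. \tag{13}$$

**Claims (a) and (b).** By (12) and (13), the bounds (11) persist for $C\kappa L/\eta$ iterations, for any given $C$. Within such a time, $a$ reaches $1/(2\kappa)$ and stays above it. From then on,

$$p_++q_+\le\Big(1-\frac\eta{4\kappa}\Big)(p+q)+C\eta k\alpha^2 .$$

So $p+q\le C\kappa k\alpha^2$ at some $t_1\le C\kappa L/\eta$, which gives (a).

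For all $t\le t_1$ we have $\|M_t\|\le C$, $\|z_t\|\le C\sqrt r$ and $\|\mathcal A(T_tT_t^\top)\|\le C\omega\sqrt r$. Since $z_t+\mathcal A(T_tT_t^\top)\in\hat z+\mathcal A(\mathcal T)$, claim (b) follows.

**Claim (c).** Let $V_t=\eta\sum_{j<t}M_jF_0$ and $H_t=F_t-F_0-V_t$. Then $H_0=0$ and $H_{t+1}=H_t+\eta M_t(H_t+V_t)$. We have $\|V_t\|\lesssim\alpha$, and (5) gives $\|V_t\|_F\lesssim\sqrt r\rho\sqrt k\,\alpha$.

Take $\psi=\psi_\alpha$. Then $\|HR^{1/2}\|\le\alpha$ and $\|HR^{1/2}\|_F^2\le\alpha^2\psi(H)$. So (9) implies

$$\sqrt{\psi(H+E)}\le\sqrt{\psi(H)}+\|ER^{1/2}\|_F/\alpha .$$

With (5), this gives

$$\sqrt{\psi(H_{t+1})}\le(1+C\eta\sqrt r\rho)\sqrt{\psi(H_t)}+\eta\,\tilde O(\sqrt r+r\rho^2\sqrt k).$$

By (2), $\sqrt{\psi(H_{t_1})}\lesssim\theta^2\sqrt k$. Claim (a) gives $\|\Pi H_{t_1}\|\lesssim\alpha$, and $x\le(1+x)\log(1+x)$ for $x\ge0$. Hence

$$\|\Pi H_{t_1}\|_F^2\le(\alpha^2+\|\Pi H_{t_1}\|^2)\,\psi(H_{t_1})\lesssim\theta^4k\alpha^2 .$$

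Replacing $\Pi$ by $\Pi_*$ and $F_0$ by $Y(0)$ changes $\Pi(F_0+V_{t_1})$ by a matrix of rank at most $Cr$ and spectral norm $\lesssim\alpha$. Since $\sqrt r\le\theta^2\sqrt k$, claim (c) follows. ∎

## Appendix B. Proofs for the noise phase

With $m=k\tau^2$, inequality (2) gives

$$\tau\le\theta\rho\sqrt m,\qquad\sqrt k\,\tau^2\le\theta\rho m,\qquad\sqrt r\,\tau\le\theta\min\{\theta,\sqrt\rho\}\sqrt m . \tag{14}$$

If $J\in\mathbb R^{d\times k}$ and $\|J\|\le C\tau$, then $\|J\|_\rho\le C\rho\sqrt m$. For $|\gamma|\le2\sigma$, Lemma 3, (5) and $\eta\nu\le\omega\theta$ then give

$$\|(\hat W-W)J\|_F\lesssim\omega\rho^2\sqrt m,\qquad\|(I+\eta\gamma\hat W-e^{\eta\gamma W})J\|_F\lesssim\eta\,\omega\theta\nu\sqrt m . \tag{15}$$

### B.1 Proof of Lemma 5

Let $E=\mathcal A^*(w)$. Then $M=N+E$, $EU=MU$ and $\|EF\|_F\le C\|w\|$. We have

$$H_+=(I+\eta N)H+\eta\Pi EF+\eta Z=(I+\eta N)(H+\eta\Pi EF+\eta Z'),$$

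where $\|Z'\|_F\le2\|Z\|_F+C\eta\nu\|w\|$.

The quantity $\Psi_\tau(H)/\tau^2$ is an increasing function of $H^\top H/\tau^2$. So the left side of the claim is at most $\Psi_\tau(H+\eta\Pi EF+\eta Z')$. Put $\Gamma=H(I+R)$. By (9) and Young's inequality, this is at most

$$\Psi_\tau(H)+\eta\langle\Gamma,EF\rangle+\frac\eta4\|w\|^2+C\eta\Big(\frac\nu L\|H\|_F^2+\frac L\nu\|Z\|_F^2\Big).$$

Define $\Xi=HRH^\top-H(I-R)\bar T^\top$. Then $\Gamma T^\top=2H\bar T^\top+HH^\top+\Xi$, and so

$$\langle\Gamma,EF\rangle=\langle E,TT^\top\rangle-\langle E,\bar T\bar T^\top\rangle+\langle E,\Xi\rangle+\langle MU,\Gamma S^\top\rangle .$$

The second term appears in the claim. We bound the other three.

First, $\langle E,X-\hat X\rangle=\langle w,\hat z-z\rangle=-\|w\|^2$. The matrix $X-\hat X-TT^\top$ is the projection of $X-\hat X$ onto $\mathcal T$. Hence

$$\langle E,TT^\top\rangle\le-\|w\|^2+2\|MU\|_F\,\mathcal E .$$

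Second, a singular value $x$ of $H$ gives singular values $\frac{\tau^2x^2}{\tau^2+x^2}$ of $HRH^\top$ and $\frac{\tau x^3}{\tau^2+x^2}$ of $\tau H(I-R)$. Both are at most $\min\{\tau x,x^2\}$. So $\|\Xi\|_F\le2\tau\|H\|_F$ and $\|\Xi\|_*\le2\|H\|_F^2$. By (4),

$$|\langle E,\Xi\rangle|\le C\|w\|(\tau+\rho\|H\|_F)\|H\|_F\le\tfrac14\|w\|^2+C\frac\nu L\|H\|_F^2 .$$

Third, $\Gamma=\big(I+(I+HH^\top/\tau^2)^{-1}\big)H$ and $TS^\top=\Pi(X-\hat X)U$. Therefore $\|\Gamma S^\top\|_F\le2\|HS^\top\|_F\le C(\mathcal E+\sqrt r\tau)$. Adding these bounds proves the lemma. ∎

### B.2 Proof of Lemma 6

Take $\mathcal S=\mathbb R\hat u$, $\hat{\mathcal B}=P_{\mathcal S}^\perp\mathcal A$ and $\bar T_t=\Pi Y_t$. Dropping the index $t$, put $w=z-\gamma\hat u$, $E=\mathcal A^*(w)$, $g=\|EF\|_F$ and $H=T-\bar T$. Define

$$\Phi=\Psi_\tau(H)+\frac{\|w\|^2}{L\nu},\qquad\mathcal N=\|w\|+\theta\rho m+\sqrt\nu\|H\|_F .$$

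We prove by induction on $t\in[t_1,t_2]$ that

$$\|z\|\le2\sigma,\qquad0\le s\le L/\rho,\qquad m\le L^2\|Y\|_F^2,\qquad\Phi\le\theta m. \tag{16}$$

At $t_1$ this follows from Lemma 4, which even gives $\Phi\lesssim\theta^2m$. Steps 1–3 use (16) only at the current time.

**Step 1: the size of $Y$.** We have $\|T-Y\|_F\le\|H\|_F+\sqrt r\tau\lesssim\sqrt\theta\|Y\|_F$. With $b=2\sqrt2\rho s$, Lemmas 2(b) and 3 give

$$\|\hat z\|-\gamma=\langle\hat W,TT^\top\rangle=\sqrt2\rho\|Y\|_F^2\Big(\frac{\varphi'(b)}{\varphi(b)}+\tilde O(\sqrt\omega)\Big). \tag{17}$$

If $\|Y\|_F^2\ge\sigma$, then $e^b\ge\sigma/(2k\alpha^2)\ge1/\alpha$. In that case $b\ge L/2$ and $\varphi'(b)/\varphi(b)=1-O(1/L)$. Since $|\gamma|\le2\sigma$, it follows that always $\|Y\|_F^2\le4\sigma/\rho$. Consequently $\rho m\lesssim\sigma$ and $b\le2L$.

Call the iteration *late* if $\gamma\le\sigma/2$. At a late iteration, (17) gives $\|Y\|_F^2\ge\sigma/(4\rho)$ and so $b\ge L/2$. These bounds on $b$ imply $0\le s_+\le L/\rho$.

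**Step 2: the error.** Lemma 2(c), together with (5), (14), (15) and $\|\hat u-u\|\lesssim\omega\rho$, gives

$$\|\hat{\mathcal B}(\bar T\bar T^\top)\|+\rho^{-1}\|\hat{\mathcal B}(\hat W\bar T\bar T^\top)\|\le C\theta\rho m. \tag{18}$$

Let $\Delta=X-\hat X-\bar T\bar T^\top$. Then $\hat{\mathcal B}(\Delta)=-w-\hat{\mathcal B}(\bar T\bar T^\top)$, and

$$\rho\|\Pi\Delta\Pi\|_*\le3\rho\|Y\|_F\|H\|_F\le6\sqrt\nu\|H\|_F .$$

By (8) and (14),

$$\mathcal E+\|\Delta\|_F+\rho\|\Delta\|_*\le C\mathcal N,\qquad\mathcal N^2\lesssim\nu(\Phi+\theta^2m)\lesssim\theta\sigma^2. \tag{19}$$

In particular, $\|F\|_\rho\le C$ and the hypotheses of Lemma 5 hold.

**Step 3: descent.** Expanding $z_+$ and using (5) gives $\|z_+\|^2\le\|z\|^2-3\eta\|MF\|_F^2$. We claim that at a late iteration

$$\|MF\|_F\ge c\sqrt\nu\,\|z\|. \tag{20}$$

Write $z=xu+v$ with $v\perp u$. Then $\Pi_*MY=xWY+\mathcal B^*(v)Y$. Lemma 2(b) gives $\|WY\|_F\ge\rho\|Y\|_F$. Lemma 2(d) with $s'=s$ gives $\|\mathcal B^*(v)Y\|_F^2\approx\frac12\rho^2\|Y\|_F^2\|v\|^2$. The cross term is at most $C\theta\rho^2m\|z\|^2$ by Lemma 2(c). Hence $\|MY\|_F\ge\frac12\rho\|Y\|_F\|z\|$.

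Let $P_0$ project $\mathbb R^k$ onto the span of the rows of $U^\top(F-Y)$ and the right singular vectors of $H$ with singular value above $\rho\|H\|_F$. Its rank is at most $r+\rho^{-2}\le2\rho^{-2}$. We have

$$F(I-P_0)=Y-YP_0+H(I-P_0),\qquad\|YP_0\|_\rho\le3\tau,\qquad\|H(I-P_0)\|_\rho\le2\rho\|H\|_F .$$

Both norms are $\lesssim\sqrt\theta\rho\|Y\|_F$. So (5) gives $\|MF\|_F\ge\|MF(I-P_0)\|_F\ge\frac14\rho\|Y\|_F\|z\|$, which proves (20).

**Step 4: the potential.** Write $F_+=(I+\eta\gamma\hat W)F+\eta EF$. Then

$$w_+=w-2\eta\hat{\mathcal B}(EX)-\eta^2\hat{\mathcal B}(EXE)-\zeta,$$

$$\zeta=\hat{\mathcal B}\big(2\eta\gamma\hat WX+\eta^2\gamma^2\hat WX\hat W+2\eta^2\gamma EX\hat W\big).$$

Since $\hat WX=\hat W\bar T\bar T^\top+\hat W\Delta$, the bounds (4), (5), (18) and (19) give $\|\zeta\|\le C\eta\nu\mathcal N$. Also $\langle w,\hat{\mathcal B}(EX)\rangle=g^2$, $\|\hat{\mathcal B}(EX)\|\le Cg$ and $\|\hat{\mathcal B}(EXE)\|\le Cg^2$. Therefore

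$$\|w_+\|^2\le\|w\|^2-3\eta g^2+C\eta\nu\mathcal N^2. \tag{21}$$

Next, $SS^\top\succeq I/(2\kappa)$ and $U=(F-T)S^\top(SS^\top)^{-1}$. Thus

$$\|MU\|_F=\|EU\|_F\le C\sqrt\kappa\,g+C\kappa\,\mathcal E\|w\|\lesssim g+\mathcal N^2. \tag{22}$$

By Young's inequality, (14) and (19),

$$C\|MU\|_F(\mathcal E+\sqrt r\tau)\le\frac{g^2}{L\nu}+\frac{\mathcal N^2}L+\theta^2\nu m .$$

Apply Lemma 5, in which $\|Z\|_F\lesssim\omega\theta\nu\sqrt m$ by (15), and use (18). Add $(L\nu)^{-1}$ times (21). All positive multiples of $\eta\|w\|^2$ are absorbed by $-\frac\eta2\|w\|^2$, and we obtain

$$\frac{\Phi_+}{m_+}+\frac{\eta g^2}{L\nu m}\le\Big(1+\frac{C\eta\nu}L\Big)\frac\Phi m+\eta\nu\,\tilde O(\theta^2). \tag{23}$$

**Step 5: closing the induction.** Suppose (16) holds up to a time $t<t_2$. By Step 3, $\|z\|$ never increases, and it contracts by a factor $1-c\eta\nu$ at each late iteration. So there are at most $CL/(\eta\nu)$ late iterations, and $\eta\sum_{\text{late}}|\gamma_j|\le C/\rho$. Hence

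$$\eta\sum_{j\le t}|\gamma_j|\le s_{t+1}+C/\rho\le CL/\rho .$$

Every other iteration has $\gamma_j>\sigma/2$, so $\eta(t+1-t_1)\le CL/\nu$. We also get $\tau_{t+1}\le C\bar\tau(s_{t+1})$, and thus $m_{t+1}\le CL^{3/2}\|Y_{t+1}\|_F^2$. Finally, iterating (23) gives $\Phi_{t+1}\lesssim\theta^2m_{t+1}$. This proves (16) at $t+1$, the bound on $t_2$, and claim (a).

Summing (23) gives $\eta\sum_t g_t^2/m_t\lesssim\nu\theta^2$. By (22) and Cauchy–Schwarz, the sum in (b) is $\lesssim\theta\sqrt\rho+\theta^2$, which proves (b). Claim (c) is (17) at $t_2$.

**Step 6: after $t_2$.** Freeze $s,Y,\tau,m$ at their values at $t_2$. As long as $\|F_t-F_{t_2}\|_F\le\theta\sqrt m$ and $\|z_t\|\le\theta^2\sigma$, we have $\Phi\lesssim\theta^2m$. Steps 1–3 then apply, and the iteration is late. This gives $\mathcal E_t\lesssim\theta\sigma$, the contraction of $\|z_t\|$, and

$$\|F_{t+1}-F_t\|_F=\eta\|M_tF_t\|_F\le C(\|z_t\|-\|z_{t+1}\|)/\sqrt\nu .$$

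The total movement is at most $C\theta^2\sigma/\sqrt\nu\le C\theta^2\sqrt m$. So the two conditions hold forever, and (d) follows. ∎

### B.3 Proof of Lemma 7

**A larger flat subspace.** Let $\mathcal S=\mathbb R\hat u+(I-Q)\mathcal S_0$, and take a unit vector $v\in\mathcal S_0$. By (7), $Qv=\mathcal A(Z)$ for some $Z\in\mathcal T$ with $\|Z\|_F\le C\sqrt r\rho$. Then

$$\mathcal A^*((I-Q)v)=\Pi\mathcal A^*(v)\Pi-\Pi(\mathcal A^*\mathcal A(Z)-Z)\Pi$$

has norm at most $C\rho$ by (6). Also $|\langle\hat u,(I-Q)v\rangle|\le\|\hat u-u\|$. So the two summands of $\mathcal S$ are nearly orthogonal, and $\mathcal S$ is flat. Lemma 2(c,e) and (14) give

$$\|P_{\mathcal S}^\perp\mathcal B(Y_tY_t^\top)\|\le C\theta^{3/2}\rho m_t,\qquad\|P_{\mathcal S}^\perp u\|\lesssim\omega\rho. \tag{24}$$

**The reference sequence.** For $t_1\le t\le t_2$, write $P_{\mathcal S}z_t=\gamma_t\hat u+v_t$ with $v_t\perp\hat u$. By Lemma 6, $\|v_t\|\lesssim\theta\sigma$, and flatness gives $\|\mathcal A^*(v_t)\|\lesssim\theta\nu$. Define

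$$\bar T_{t_1}=T_{t_1},\qquad\bar T_{t+1}=\big(I+\eta\gamma_t\hat W+\eta\mathcal A^*(v_t)\big)\bar T_t,\qquad\tau_t'=\tau_t\exp\Big(\eta\sum_{j<t}\|\mathcal A^*(v_j)\|\Big).$$

Then $\|\bar T_t\|\le\tau_t'\le2\tau_t$. By (15),

$$\bar T_{t+1}=e^{\eta\gamma_tW}\bar T_t+\eta\mathcal A^*(v_t)\bar T_t+\eta\,\tilde O(\omega\theta\nu\sqrt{m_t}).$$

Unroll this recursion using Lemma 4(c) and $\|e^{(s_t-s_j)W}\|\le\tau_t/\tau_j$. This shows that $J_t=\bar T_t-Y_t$ satisfies $\|J_t\|_F\lesssim\theta\sqrt{m_t}$.

Next, $(\mathcal A^*(v_j)-\mathcal B^*(v_j))\Pi_*=(I-\Pi_*)\mathcal A^*(v_j)\Pi_*+\langle v_j,u-\hat u\rangle W$, and the first term has rank at most $r$. Together with the bound on $J_j$, this gives

$$\mathcal A^*(v_j)\bar T_j=\mathcal B^*(v_j)Y_{j+1}+\tilde O(\omega\theta\nu\sqrt{m_j}).$$

Unrolling again,

$$J_t=\langle\bar z,u\rangle WY_t+e^{s_tW}\mathcal B^*(\bar z)Y(0)+\eta\sum_{j<t}e^{(s_t-s_{j+1})W}\mathcal B^*(v_j)Y_{j+1}+\tilde O(\omega\theta\sqrt{m_t}). \tag{25}$$

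**Its measurements.** We have $\mathcal A(\bar T_t\bar T_t^\top)=\mathcal A(Y_tY_t^\top)+2\mathcal A(J_tY_t^\top)+\mathcal A(J_tJ_t^\top)$. Since $\|J_t\|\le3\tau_t$, the last term is $\tilde O(\theta^2\rho m_t)$ by (5). Insert (25) into the middle term and apply $P_{\mathcal S}^\perp$. By (24), we may replace $\mathcal A$ by $\mathcal B$ at a cost of $\tilde O(\omega\theta\rho m_t)$.

The first term of (25) contributes $\tilde O(\theta^2\rho m_t)$ by Lemma 2(c). By Lemma 2(d), the next two contribute the projection of

$$(I-uu^\top)\Big(\mathcal K(s_t,0)\bar z+\eta\sum_{j<t}\mathcal K(s_t,s_{j+1})v_j\Big),$$

up to an error of at most $C\theta\rho^2m_t\big(\|\bar z\|+\eta\sum_j\|v_j\|\big)\lesssim\theta^2\rho m_t$.

All these values of $\mathcal K$ are at most $\rho^2m_t$. The vectors $v_j$ lie in $\mathcal S$, and Lemma 4(b) gives $P_{\mathcal S}^\perp\bar z=Q\bar z+\tilde O(\omega\sqrt r)$. With (24), we conclude that

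$$P_{\mathcal S}^\perp\mathcal A(\bar T_t\bar T_t^\top)=\mathcal K(s_t,0)\,Q\bar z+\tilde O(\sqrt\omega\,\theta\rho m_t). \tag{26}$$

**The comparison.** Apply Lemma 5 with $\mathcal S$, $\bar T_t$, $\tau_t'$ and $Z=0$. Its hypotheses hold because Lemma 6 already gives $\|T_t-\bar T_t\|_F\lesssim\theta\sqrt{m_t}$. For $w=P_{\mathcal S}^\perp z_t$ we have $Qw=Qz_t$, so (7) and (26) give

$$|\langle w,\mathcal A(\bar T_t\bar T_t^\top)\rangle|\le\tfrac12\|w\|^2+\tilde O\big(\omega\theta^2\nu m_t+\theta\rho m_t\|M_tU\|_F\big).$$

Each of $\theta\rho m_t$, $\mathcal E_t$ and $\sqrt r\tau_t'$ is $\lesssim\theta\sqrt{\rho m_t}$. Therefore $\phi_t=\Psi_{\tau_t'}(T_t-\bar T_t)/(k\tau_t'^2)$ satisfies $\phi_{t_1}=0$ and

$$\phi_{t+1}\le\Big(1+\frac{C\eta\nu}L\Big)\phi_t+\eta\,\tilde O\Big(\omega\theta^2\nu+\theta\|M_tU\|_F\sqrt{\rho/m_t}\Big).$$

Lemma 6(b) gives $\phi_{t_2}\lesssim\sqrt\omega\,\theta^2$. With Lemma 6(d), this yields $\|\Pi F_\infty-\bar T_{t_2}\|_F\lesssim\omega^{1/4}\theta\sqrt{\sigma/\rho}$.

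**The limit.** Let $\Delta=X_\infty-\hat X-\bar T_{t_2}\bar T_{t_2}^\top$. The last bound gives $\rho\|\Pi\Delta\Pi\|_*\lesssim\omega^{1/4}\theta\sigma$. Since $\mathcal A(X_\infty-\hat X)=\hat z\in\mathcal S$, the bounds (8) and (26) give

$$\|\Delta\|_F\le C\,\mathcal K(s_{t_2},0)\|\bar z\|+\tilde O(\omega^{1/4}\theta\sigma).$$

Finally, $\|\bar T_{t_2}\bar T_{t_2}^\top-Y_{t_2}Y_{t_2}^\top\|_F\le3\tau_{t_2}\|J_{t_2}\|_F\lesssim\theta^2\sigma$. ∎

## Appendix C. Supporting lemma (Lemma 3)

Let $\Delta=\hat X-X^*$. Optimality gives $\|\mathcal A(\Delta)\|^2\le2\langle\xi,\mathcal A(\Delta)\rangle$. Split $\xi$ into $Q_*\xi$ and a multiple of $u$. By (6) and Lemma 2(a), the right side is at most $C\sqrt r\nu\|\Delta\|_F$. So $\|\Delta\|_F\le C\sqrt r\nu$, which gives the bounds on $D$. Stationarity in the rank-$r$ factor gives $\mathcal A^*(\hat z)U=0$, and (5) gives $\|\mathcal A^*(\hat z)\|\le C\sqrt r\nu$.

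Let $U_*$ be an orthonormal basis of the range of $X^*$. Then $\|\Pi U_*\|_F\le\kappa\|\Delta\|_F$. As in (7),

$$\|Q_*\hat z\|\le C\|\mathcal A^*(\hat z)\Pi U_*\|_F\le C\kappa r\nu^2 .$$

Since $\hat X$ has rank $r$, the Schur complement of $U_*^\top\hat XU_*$ in $\hat X$ vanishes. Hence $\|\Pi_*\hat X\Pi_*\|_F\le2\kappa\|\Delta\|_F^2$. Also $(I-Q_*)(\xi-\hat z)=(I-Q_*)\mathcal A(\Pi_*\hat X\Pi_*)$. Together these give

$$\|\hat z-(I-Q_*)\xi\|\le C\kappa r\nu^2\lesssim\omega\nu .$$

The claims on $\hat z$, $\hat u$ and $\hat W$ follow. Define $Z_*\in\mathcal T_*$ by $\mathcal A(Z_*)=Q_*\xi$. Then $\mathcal A(\Delta-Z_*)=(I-Q_*)\xi-\hat z$, and (6) gives the remaining claims. ∎

## Appendix D. Concentration bounds

Besides standard Gaussian concentration and net arguments [18], we use three published results.

- **Restricted isometry** [16; 5, Lemma 2.2]. For $1\le j\le c\rho^{-2}$, with probability at least $1-e^{-d}$, every symmetric $Z$ of rank at most $j$ satisfies $\big|\|\mathcal A(Z)\|^2-\|Z\|_F^2\big|\le C\sqrt j\rho\|Z\|_F^2$.
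- **Rigidity** [19]. Scale an $N\times N$ matrix from the Gaussian orthogonal ensemble (GOE) to have limiting spectrum $[-1,1]$. For large $N$, with probability at least $1-N^{-11}$, each eigenvalue lies within $N^{-1/2}$ of the corresponding semicircle quantile.
- **Hanson–Wright** [18]. For a standard Gaussian vector $g$, with probability at least $1-2e^{-x}$, we have $|g^\top Bg-\operatorname{tr}B|\le C(\sqrt x\|B\|_F+x\|B\|)$.

*Proof of Lemma 1.* Choose $j\asymp\rho^{-2}$ with isometry constant at most $1/2$. Split $Z$ into spectral blocks $Z_0,Z_1,\dots$ of rank at most $j$, in order of decreasing absolute eigenvalue. Then $\sum_{i\ge1}\|Z_i\|_F\le\|Z\|_*/\sqrt j$, and (4) follows from the triangle inequality. The first bound in (5) follows from (4), and the other two follow by duality. Statement (6) follows from restricted isometry of order $4r+1$ and polarization. ∎

*Proof of Lemma 2.* The vector $u$ depends only on $\xi$ and the restriction of $\mathcal A$ to $\mathcal T_*$. These are independent of the blocks $\Pi_*A_i\Pi_*$. Conditionally on them, rotation invariance shows that $\sqrt n\,W$ is a GOE matrix on $\ker X^*$, and that $\mathcal B$ consists of $n-1$ further GOE measurements. Moreover $W$, $\mathcal B$ and $F_0$ are conditionally independent.

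It suffices to prove the bounds for $\rho s,\rho s'$ in a grid of mesh $d^{-C}$. Indeed, after dividing out the factors $\bar\tau$ and $e^{\sqrt2\rho|s-s'|}$, all expressions have Lipschitz constants polynomial in $d$ on the event that (a) holds and $\mathcal B$ has norm at most $d$.

(a) We have $\dim\mathcal T_*=rd-\binom r2\approx rd$, so the claims on $\xi$ are $\chi^2$ bounds. The bound on $W$ follows from rigidity. The remaining claims are the usual bounds on extreme singular values of Gaussian matrices, since $U_0$ is independent of $F_0$.

(b) Let $\Sigma=\Pi_*e^{2sW}$. Rigidity gives $\operatorname{tr}\Sigma\approx d\varphi(b)$, $\operatorname{tr}\Sigma^2\approx d\varphi(2b)$ and $d\|\Sigma\|\lesssim\operatorname{tr}\Sigma$. It also gives

$$\operatorname{tr}(W\Sigma)=\sqrt2\rho d\big(\varphi'(b)+\tilde O(\omega)\varphi(b)\big).$$

Given $W$, both $\|Y\|_F^2$ and $\langle W,YY^\top\rangle$ are quadratic forms in $G$, and Hanson–Wright gives their claimed values. The Schatten 4-norm of $\Sigma^{1/2}G$ is $\|\Sigma\|^{1/2}$-Lipschitz in $G$, and its fourth moment is $k(\operatorname{tr}\Sigma)^2+k(k+1)\operatorname{tr}\Sigma^2$. Gaussian concentration gives the last claim.

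(c) For a fixed $Z$, we have $\|\mathcal B(Z)\|\le2\|Z\|_F$ with probability at least $1-e^{-n/2}$. Apply this with $\|Y\|\le C\bar\tau(s)$.

(d) Let $B_1=\Pi_*e^{(s-s')W}$ and $B_2=Y(s')Y(s)^\top$. For fixed unit vectors $v,v'\perp u$, the Gaussian quadratic form $\langle\mathcal B^*(v'),B_1\mathcal B^*(v)B_2\rangle$ has mean

$$\frac{\langle v,v'\rangle}{2n}\big(\operatorname{tr}B_1\operatorname{tr}B_2+\langle B_1,B_2\rangle\big).$$

Its coefficient matrix has spectral norm at most $\|B_1\|\|B_2\|/n$ and Frobenius norm at most $\sqrt{dk}\,\|B_1\|\|B_2\|/n$. Apply Hanson–Wright with $x=Cn$ and take a union bound over nets for $v$ and $v'$. Since $n\le kd$, the deviation is at most $C\rho\sqrt k\,\|B_1\|\|B_2\|$. This bound also absorbs the term $\langle B_1,B_2\rangle/n$.

(e) Let $Z_s=Y(s)Y(s)^\top/\bar\tau(s)^2$. Then $\|Z_s\|\le C$ and $\|\partial_sZ_s\|_F\le C\rho\sqrt k$. Take a grid $s^1,\dots,s^J$ of mesh $\sqrt\theta/\rho$, so that $J\le3L/\sqrt\theta\le d$. Let $\mathcal Z$ be the span of the left singular vectors of the map $a\mapsto\sum_ja_jZ_{s^j}$ whose singular values are at least $\sqrt{\theta k}$. Every $Z_s$ is within $C\sqrt{\theta k}$ of $\mathcal Z$. By (2), every $Z\in\mathcal Z$ satisfies

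$$\|Z\|\le C\sqrt{J/(\theta k)}\,\|Z\|_F\le\rho\|Z\|_F .$$

Set $\mathcal S_0=\mathcal B(\mathcal Z)$. Since $\mathcal Z$ depends only on $W$ and $F_0$, the distance bound follows as in (c). Also $\frac12\|Z\|_F\le\|\mathcal B(Z)\|\le2\|Z\|_F$ on $\mathcal Z$.

For $v=\mathcal B(Z)$ with $Z\in\mathcal Z$ and $\|Z\|_F=1$, split $\mathcal A^*(v)$ into its components in $\mathcal Z$, in $\mathcal T_*$, and in the orthogonal complement of both. The first has Frobenius norm at most $4$, and hence spectral norm at most $4\rho$.

For each of the other two components, the quadratic form at a fixed unit vector $x$ is conditionally a centered Gaussian with variance at most $C/n$. For the component in $\mathcal T_*$, use the randomness of $\mathcal B(Z)$ together with (6). For the last component, condition on the restriction of $\mathcal B$ to $\mathcal Z$. A net of size $e^{Cd}$ over $(x,Z)$ bounds both spectral norms by $C\rho$. ∎
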